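\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Base}{\widetilde{P}os}

\title[Approximating Nonnegative Fewnomials]{Approximating Nonnegative Fewnomials with Polynomially Many Facets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fix $m$ monomials in $n$ variables. We prove that the values at $(m/\eps)^{O(n)}$ fixed points determine the minimum of every polynomial in their span, up to $\eps$ times its supremum norm, whatever the degrees. This holds on the sphere and on every logarithmically convex domain, and for this class of domains the exponent is optimal up to a constant. For fixed $n$ and all but a small fraction of supports, polynomially many points suffice on \emph{every} subset of the positive orthant and for every weight. In both cases the cone of nonnegative elements has a $(1+\eps)$-approximation with polynomially many facets. The second result is proved by differentiating with respect to the exponents.
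\end{abstract}

\maketitle

\section{Introduction}

Let $A=(a_1,\dots,a_m)$ be a list of exponent vectors in $\R^n$, called the support. Linear combinations of the corresponding monomials are called fewnomials. The nonnegative ones form a convex cone, and one would like to describe this cone at a cost governed by $m$ and $n$ alone. Circuit polynomials and relative entropy certificates do this for special supports and sign patterns \cite{IW,CS,MCW}, but in general they capture only part of the cone.

Erg\"ur \cite{Er} approached the difference between dense and sparse polynomials through polyhedral approximation. He proved an exponential lower bound in the dense case, and asked how many point evaluations certify approximate nonnegativity in an $m$ dimensional space of forms. His bound uses only the dimension of the space, as does Barvinok's bound for convex bodies \cite{Ba}, and both are exponential in $m$. This is unavoidable for general spaces, even in two variables.

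\begin{ex}[Lacunary trigonometric polynomials]
The functions $\cos 2^j\theta$ and $\sin 2^j\theta$, $1\le j\le m/2$, span an $m$ dimensional space of binary forms on the circle. Recovering the supremum norm on this space within a constant factor takes $e^{\Omega(m)}$ points \cite{KKT}.
\end{ex}

One can use the degree $D$ instead of the dimension, and then $(D/\eps)^{O(n)}$ points suffice for fixed $n$ \cite{BBCL}. This is exponential in the bit size of the exponents. We show that for spaces spanned by monomials both exponential costs can be removed at once.

We use logarithmic coordinates on the positive orthant, so that the monomials become
$$e_j(x)=e^{\ip{a_j}{x}},\qquad E_A:=\operatorname{span}\{e_1,\dots,e_m\}.$$
We always assume $m\ge\max(n,2)$ and $0<\eps<1/2$. A \emph{weighted set} is a nonempty $X\subseteq\R^n$ with a function $w:X\to(0,\infty)$ such that every $e_j/w$ is bounded. Put $\norm{f}=\sup_X|f|/w$. A finite set $S\subseteq X$ is an \emph{$\eps$-test set} if
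$$\min_S \frac fw\ \le\ \inf_X\frac fw+\eps\norm{f}\qquad\text{for all } f\in E_A.$$
The error is relative to the values of $f$. These can be arbitrarily small compared with its terms, and this cancellation is the main difficulty. Our first theorem holds for every support.

\begin{thm}\label{every}
Suppose that $X$ is convex and $\log w$ is convex and continuous. Then for every $A$ there is an $\eps$-test set with at most $(m/\eps)^{Cn}$ points, where $C$ is an absolute constant.
\end{thm}

In the original variables, this covers boxes, the standard simplex, the positive parts of $\ell_p$ balls, and all feasible sets of geometric programs. The exponent must be linear in $n$ (Proposition \ref{lower}). Taking $X=\R^n$ and $w=(\sum_i e^{2x_i})^{D/2}$ in each of the $2^n$ orthants gives the case of the sphere.

\begin{cor}
For any $m$ monomials of the same degree $D$ there is a set $S\subset S^{n-1}$ of at most $(m/\eps)^{Cn}$ points such that every form $f$ in their span satisfies
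$$\min_S f\le\min_{S^{n-1}}f+\eps\max_{S^{n-1}}|f|.$$
\end{cor}

A general domain is much harder to handle. It may be cut out by fewnomials with the same support, or lie extremely close to their common zeros. Our main theorem says that for most supports no hypothesis on the domain or on the weight is needed. Rescaling $A$ is a change of variables, so we take the exponents in the unit cube.

\begin{thm}\label{most}
For every $n$ there is a constant $C_n$ with the following property. Let $0<\eta<1$. For all $A\in([0,1]^n)^m$ outside a set of volume at most $\eta$, every weighted set $(X,w)$ has, for every $\eps$, an $\eps$-test set with at most
$$(m/\eta)^{C_n}\,\eps^{-n-1}$$
points.
\end{thm}

The set $X$ and the weight $w$ may be chosen after $A$, and no coefficient is random. Integer supports are discussed in Remark \ref{integer}.

Both theorems give polyhedral approximations. Regard $E_A$ as a space of functions on $X$, and let $Pos$ be the cone of its nonnegative elements.

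\begin{cor}\label{cone}
Suppose that $w\in E_A$, and let $\Base$ be a compact base of $Pos$ with centroid $w$. There is a polytope $K$, with facets given by point evaluations, such that
$$\Base-w\ \subseteq\ K\ \subseteq\ (1+\eps)(\Base-w).$$
It has at most $(m/\eps)^{Cn}$ facets in the setting of Theorem \ref{every}, and at most $(m/\eta)^{C_n}\eps^{-n-1}$ facets in the setting of Theorem \ref{most}.
\end{cor}

Such a base always exists, and $w=e_1+\dots+e_m$ is an admissible choice in both settings.

Theorem \ref{most} is tied to the topology of fewnomial systems. Vitushkin's method \cite{YC} bounds covering numbers by counting connected components. Combined with Khovanskii's theory \cite{Kh}, it gives test sets of size $2^{O(m^2)}\eps^{-n-1}$ for every support and fixed $n$. The best general bound on the number of solutions, due to Bihan and Sottile \cite{BS}, still grows like $2^{m^2/2}$; see \cite{Bi} for a recent account. Whether a polynomial bound exists is Kushnirenko's question, which is open even for $n=2$. Polynomial bounds are known for a sparse curve meeting a curve of low degree \cite{KPT}, and in expectation over Gaussian coefficients \cite{BET,ETT}. Approximating a cone requires control of all coefficients at once, for equations and inequalities that share their monomials. Proposition \ref{hitting} provides this for most supports. We do not know whether the exceptional set in Theorem \ref{most} can be removed, and we have not tried to optimize $C_n$.

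Section 2 collects three general tools. Section 3 passes from test sets to polytopes, and Section 4 gives lower bounds. Theorems \ref{every} and \ref{most} are proved in Sections 5 and 6, which are independent of each other. The letter $C$ denotes constants that may change from line to line.

\section{Tensor Powers, Selections and Rouch\'e's Theorem}

The first lemma is the tensor power argument of \cite{BBCL,Ba,Er}, applied piece by piece.

\begin{lem}\label{tensor}
Let $V$ be a finite dimensional space of bounded functions on a set $X$, with the supremum norm. Suppose that $X$ is a union of $N$ sets $Y$, each with a map $\psi:Y\to\R^k$, such that on $Y$ every $F\in V$ is within $\eps\norm F$ of $p\circ\psi$ for some polynomial $p$ of degree at most $K$, where $K\geq1$. Then there is $S\subseteq X$ with $|S|\le N(2kK/\eps)^{2k}$ and
$$\min_SF\le\inf_XF+7\eps\norm F\qquad\text{for all }F\in V.$$
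\end{lem}

\begin{proof}
The evaluation functionals are bounded in $V^*$. Hence there is a finite $X_0\subseteq X$ whose evaluations are $\eps$-dense among them. Fix a piece $Y$ meeting $X_0$, and put $Y_0=Y\cap X_0$, $q=\lceil Kk^2/\eps^2\rceil$ and $d=(qK+1)^k$.

Polynomials in $\psi$ of degree at most $qK$ form a space of functions on $Y_0$ of dimension at most $d$. Choose interpolation nodes $S_Y\subseteq Y_0$ that maximize the absolute value of the interpolation determinant. The Lagrange functions are then bounded by one, so $\max_{Y_0}|h|\le d\max_{S_Y}|h|$ on this space. Apply this to $h=(\max_{Y_0}p-p)^q$, where $p$ stands for $p\circ\psi$. Since $(\log d)/q\le k\sqrt{K/q}\le\eps$, we get
$$\min_{S_Y}p-\min_{Y_0}p\le\eps\bigl(\max_{Y_0}p-\min_{Y_0}p\bigr)\le4\eps\norm F.$$
Take $S$ to be the union of the sets $S_Y$.
\end{proof}

The second lemma is in the spirit of Yomdin's quantitative Sard theorem \cite{YC}. A quantity that is small on a semialgebraic family has a small derivative for most values of the parameter.

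\begin{lem}\label{select}
Let $\mathcal S\subseteq[-1,1]^p\times\R^q$ be defined by at most $N$ non-strict polynomial inequalities of degree at most $N$, where $N\ge p+q$. Let $g_1,\dots,g_N$ be polynomials of degree at most $N$, and let $\eta>0$. There is a section $\alpha\mapsto(\alpha,y(\alpha))\in\mathcal S$ over the projection of $\mathcal S$ to $[-1,1]^p$ with the following property. At all points of the projection outside a set of volume at most $\eta$, the map $y$ is defined nearby and differentiable, and
$$\Bigl|\frac{\partial}{\partial\alpha_i}g_k(\alpha,y(\alpha))\Bigr|\le B\sup_{\mathcal S}|g_k|\quad\text{for all }i,k,\qquad B=\frac{2^pN^{Cq^2}}{\eta}.$$
\end{lem}

\begin{proof}
In each nonempty fiber choose the lexicographic minimum of $(|y|^2,y_1,\dots,y_q)$. This section is semialgebraic, hence continuously differentiable off a null set. Restrict $g_k(\alpha,y(\alpha))$ to a line parallel to the $i$th axis. Its graph is defined by a formula with two free variables and two blocks of $q$ quantified variables. By quantifier elimination \cite[Theorem 14.16]{BPR}, it is described by $N^{O(q^2)}$ polynomials of degree $N^{O(q^2)}$. A graph has empty interior, so it lies on a plane curve of degree $B_0=N^{O(q^2)}$.

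Thus all but finitely many values are taken at most $B_0$ times. The absolute value of the derivative therefore has integral at most $2B_0\sup_{\mathcal S}|g_k|$ along the line. Now use Fubini's theorem, Markov's inequality, and a union bound over $i$ and $k$.
\end{proof}

The third lemma is a form of Rouch\'e's theorem.

\begin{lem}\label{rouche}
Let $\Sigma\subset\CC^N$ be an irreducible variety of codimension $k$, cut out by polynomials of degree at most $r$. Let $U\subset\CC^k$ be bounded and open. Let $G,P:\CC^k\to\CC^N$ be holomorphic, with $P$ polynomial of degree at most $K$. Suppose that $\dist(G,\Sigma)\ge\delta$ on $\partial U$ and $|G-P|\le\delta/4$ on $\overline U$. Then $U\cap G^{-1}(\Sigma)$ has at most $(rK)^k$ points.
\end{lem}

\begin{proof}
Let $\Omega=\{(t,v)\in\CC\times\CC^N:|t|<2,\ |v|<\delta/2\}$ and
$$\Gamma=\{(z,t,v)\in U\times\Omega:\ G(z)+t(P(z)-G(z))+v\in\Sigma\}.$$
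This set is isomorphic to an open subset of $U\times\CC\times\Sigma$, so it is empty or has pure dimension $\dim\Omega$. Its defining condition fails for $z\in\partial U$, so the projection $\Gamma\to\Omega$ is proper. Such a projection is a finite branched covering \cite[\S3.7]{Ch}. That is, there is $d$ such that all fibers have at most $d$ points, with equality where the projection is locally biholomorphic along the whole fiber.

For almost every $v$, the map $P+v$ avoids the singular locus of $\Sigma$ and is transverse to $\Sigma$. The fiber over $(1,v)$ then consists of $d$ isolated points of an algebraic set defined in degree at most $rK$. B\'ezout's inequality gives $d\le(rK)^k$.
\end{proof}

\section{Convex Geometry of Nonnegative Fewnomials}

Here we deduce Corollary \ref{cone} from the two theorems. The cone $Pos$ is closed and pointed. The function $w$ lies in its interior, because every $f/w$ is bounded. Among the linear functionals $\ell$ that are positive on $Pos\setminus\{0\}$ and satisfy $\ell(w)=1$, minimize the volume of $\{f\in Pos:\ell(f)\le1\}$. The minimum exists, since the volume tends to infinity at the boundary of the dual cone. The first order condition says that $w$ is the centroid of
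$$\Base=\{f\in Pos:\ell(f)=1\}.$$
For any base with centroid $w$, the Minkowski--Radon inequality gives
\begin{equation}\label{radon}
-(\Base-w)\subseteq m(\Base-w).
\end{equation}

\begin{proof}[Proof of Corollary \ref{cone}]
Let $S$ be an $\frac{\eps}{2m}$-test set and put
$$K=\{g\in\ker\ell:\ g(x)\ge-w(x)\text{ for all }x\in S\}.$$
Clearly $\Base-w\subseteq K$. Take $0\ne g\in K$ and let $\mu=-\inf_Xg/w$. Then $\mu>0$ and $g/\mu\in\Base-w$, so $\norm g\le m\mu$ by \eqref{radon}. Therefore
$$-1\le\min_Sg/w\le-\mu+\eps\mu/2,$$
which gives $\mu\le1+\eps$.
\end{proof}

\section{Limits of Approximation with Few Points}

For $m\ge n^2$, the following bound matches Theorem \ref{every} up to the constant in the exponent.

\begin{prop}\label{lower}
In the original variables, consider the $m=nk+1$ monomials $1$ and $x_i^j$, $j\le k$, on $[1,2]^n$ with $w=1$. Every $\frac18$-test set has at least $2^{-n}\lfloor k/C\rfloor^{3n/4}$ points.
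\end{prop}

\begin{proof}
Divide $[1,2]$ into $k'=\lfloor k/C\rfloor$ equal intervals. By Jackson's theorem, for each interval there is a polynomial of degree at most $k$ that maps $[1,2]$ onto $[0,1]$ and is at most $1/2$ off the interior of that interval. Choose one interval for each coordinate, with polynomials $p_i$, and let $f=-\sum_ip_i(x_i)$. A test set must contain a point where $f\le-7n/8$. At least $3n/4$ coordinates of this point lie inside the chosen intervals. One point can therefore serve at most $2^n(k')^{n/4}$ of the $(k')^n$ choices.
\end{proof}

The base used in \cite{Er} consists of the nonnegative forms with mean one on the sphere. The next example explains why we use a centered base instead.

\begin{ex}
Let $E$ be spanned by $|x|^{2d}$, $x_1^{2d}$, $x_1^{2d-1}x_2$ and $x_1^{2d-2}x_2^2$. Given $N$ points of $S^{n-1}$, some interval $(s-\gamma,s+\gamma)\subset[0,1]$ with $\gamma=1/(2N+2)$ contains none of their slopes $x_2/x_1$. The form
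$$f=x_1^{2d-2}\bigl((x_2-sx_1)^2-\gamma^2x_1^2\bigr)$$
is nonnegative at these points. Its minimum is at most $-2^{-d}\gamma^2$, while its mean is positive and $O_d(n^{-d})$. So a constant ratio approximation of the mean one base takes $\Omega_d(n^{d/2})$ evaluations, although $\dim E=4$. In particular, the count $O(n^{m-2})$ in \cite[Theorem 1.4]{Er} cannot hold for point evaluations with that base when $d\ge5$. We do not use that theorem.
\end{ex}

\section{Approximation Polytopes for Every Support}

We group the exponents into clusters, so that serious cancellation occurs only inside a cluster. Each cluster then behaves like one monomial times a polynomial of low degree. Constants in this section are absolute.

As in Lemma \ref{tensor}, an additional error $\eps$ allows us to replace $X$ by the convex hull of a finite subset. After passing to the affine hull, we may assume that $X$ is a convex body. Choose $\ell_j(x)=\ip{a_j}{x}+\text{const}$ so that the convex function
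$$t_j=\log w-\ell_j$$
has minimum zero on $X$, attained at a point $x_j$. Let $D_j=\{x\in X:t_j(x)\le1\}$, which is a convex body. Let $|b|_j$ be the oscillation of $\ip b\cdot$ on $D_j$. By convexity,
\begin{equation}\label{dilate}
\{t_j\le T\}\subseteq x_j+T(D_j-x_j)\qquad\text{for }T\ge1.
\end{equation}

\begin{lem}\label{norms}
If $|a_i-a_j|_j\le1/4$, the norms $|\cdot|_i$ and $|\cdot|_j$ agree within a factor of two.
\end{lem}

\begin{proof}
We have $t_i(x)=t_j(x)-\ip{a_i-a_j}{x-x_j}+t_i(x_j)$. By \eqref{dilate}, the middle term is at most $(1+t_j(x))/4$ in absolute value. Taking $x=x_i$ gives $t_i(x_j)\le1/4$. Hence $(3t_j-1)/4\le t_i\le(5t_j+2)/4$. So $D_i\subseteq\{t_j\le2\}$ and $D_j\subseteq\{t_i\le2\}$, and we apply \eqref{dilate} again.
\end{proof}

Put $\kappa=(3m)^{-6m}$. There are fewer than $m^2$ numbers $|a_i-a_j|_j$ with $i\ne j$. So for some $\theta\in\{\kappa,\kappa^2,\dots,\kappa^{m^2}\}$, none of them lies in $[\kappa\theta,\theta)$. Write $i\sim j$ if $|a_i-a_j|_j<\kappa\theta$. Lemma \ref{norms}, the triangle inequality and $3\kappa<1$ show that this is an equivalence relation. Its classes are the clusters.

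Choose a representative $j$ in each cluster. For $f\in E_A$ write
$$f/w=\sum_je^{-t_j}h_j,$$
where the sum runs over representatives and $e^{\ell_j}h_j$ collects the terms of $f$ in the cluster of $j$.

\begin{lem}\label{cluster}
There is $1\le\Delta\le\exp(m^C)$ with the following property. If $\norm f\le1$, then for every $K$ and every representative $j$ there is a polynomial $p_j$ of degree at most $K$ such that, on $X$,
$$|h_j-p_j|\le\Delta4^{-K}e^{t_j},\qquad|p_j|\le\Delta e^{t_j/2}.$$
\end{lem}

\begin{proof}
By John's theorem, choose affine coordinates in which $D_j$ lies between the centered Euclidean balls of radii $2$ and $2n$. The exponential sum $fe^{-\ell_j}$ is bounded by $e$ on $D_j$. Its frequencies $\beta=a_i-a_j$ satisfy $|\beta|\le\kappa\theta$ if $i\sim j$, and $|\beta|\ge\theta/(4m)$ otherwise. Call them inner and outer.

We first isolate the inner frequencies by difference operators, as in Tur\'an's method. Let $T_v$ be translation by $v$. For an outer $\beta$, take $v=-\beta/(m^2|\beta|)$ and form
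$$\frac{T_v-e^{\ip\beta v}}{1-e^{\ip\beta v}}.$$
The denominator is at least $\theta/(8m^3)$. This operator kills $e^{\ip\beta x}$, and it multiplies each inner exponential by a number within $16m\kappa$ of one. Let $U$ be the product of these operators over all outer frequencies. It multiplies the exponential with inner frequency $\beta$ by some $\mu_\beta\in[1/2,2]$. Therefore
$$I-\prod_{\beta\text{ inner}}(I-U/\mu_\beta)$$
sends $fe^{-\ell_j}$ to $h_j$. This operator is a combination of translations of length at most one. The absolute values of its coefficients have sum at most $1+(1+2(16m^3/\theta)^m)^m$. Hence $|h_j|\le\Delta_0:=\exp(m^C)$ on the unit ball.

Next we bound Taylor coefficients. Fix a unit vector $v$ and set
$$g(s)=h_j(sv),\quad R=24m,\quad d_k=R^k|g^{(k)}(0)|,\quad d=\max_{k<m}d_k.$$
The function $g$ solves a constant coefficient differential equation of order $m$, with characteristic roots of absolute value at most $\kappa$. Since $(1+R\kappa)^m-1\le2mR\kappa\le1$, induction gives $d_k\le2mR\kappa d$ for all $k\ge m$. The Taylor polynomial of $g$ of degree $m-1$ is thus bounded by $\Delta_0+2mR\kappa d$ on $[-1,1]$. Markov's inequality for derivatives yields
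$$d\le(Rm^2)^m(\Delta_0+2mR\kappa d)\le(Rm^2)^m\Delta_0+d/2.$$
So all $d_k$ are at most $\Delta_1:=2(Rm^2)^m\Delta_0$.

By \eqref{dilate}, every $x\in X$ has $|x|\le6n(1+t_j(x))$. The homogeneous part of degree $k$ of $h_j$ is therefore at most $\Delta_1((1+t_j)/4)^k/k!$ in absolute value on $X$. Take $p_j$ to be the Taylor polynomial of degree $K$, and $\Delta=e\Delta_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{every}]
Let $K=\lceil2\log(2m\Delta/\eps)\rceil$. Partition $X$ according to the signs of the affine functions $\ell_i-\ell_j$ and $\ell_i-\ell_j+K$. There are at most $(4m^2+1)^n$ parts. On one part, let $i$ be a representative with the largest $\ell_i$, and put $u=e^{-t_i}$.

Let $\norm f\le1$. Replacing each $h_j$ by $p_j$ changes $f/w$ by at most $m\Delta4^{-K}$. If $\ell_j-\ell_i<-K$, then $t_j>K$, and dropping the term $e^{-t_j}p_j$ costs at most $\Delta e^{-K/2}$. Otherwise write $e^{-t_j}=ue^{\ell_j-\ell_i}$, and replace the exponential by its Taylor polynomial of degree $10K$. Its relative error on $[-K,0]$ is at most $e^{-K}$, so this costs at most $\Delta e^{-K}$.

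On each part, $f/w$ is thus within $\eps$ of a polynomial of degree at most $11K+1$ in $(x,u)$. Lemma \ref{tensor} with $k=n+1$ completes the proof, after rescaling $\eps$.
\end{proof}

\section{Approximation Polytopes for Random Supports}

The key step is to show that for most supports, the nearly singular zeros of every system lie in a few tiny clusters. Suppose that a system with many such zeros exists for a large set of supports. Then it can be differentiated with respect to the exponents. Moving $a_{jl}$ multiplies the $j$th term by the coordinate $z_l$, and this produces algebraic relations of low degree at the singular zeros. These relations either let us drop an equation, or force many monomials to depend algebraically on a few parameters. The latter is impossible for random exponents.

We fix some conventions. In this section $A\in([0,1]^n)^m$, and $H\ge m$ is a parameter. Constants may depend on $n$ and on the integers $s,\nu$ below, but on nothing else. A number is \emph{moderate} if it is at most $H^C$. \emph{For most $A$} means for all $A$ outside a set of volume at most $1/H$, simultaneously for all choices of the other data. Each statement is proved for every $H\ge m$. So we may replace $H$ by a larger moderate number, and we may impose moderately many such statements at once.

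Norms are Euclidean, dot products are bilinear, and $\D$ is the closed unit disc. A \emph{system of rank $r$} is a map
$$F(z)=\sum_{j=1}^mc_je_j(z),\qquad c_j\in\CC^r,\quad 0\le r\le n+1,$$
whose coefficient matrix has orthonormal rows. A point $z\in\D^n$ is \emph{$\delta$-singular} for $F$ if $|F(z)|\le\delta$ and $|\nabla(\lambda\cdot F)(z)|\le\delta$ for some unit vector $\lambda$.

Consider sets $Z_\delta\subseteq\D^n$ that shrink as $\delta$ decreases. We call them \emph{confined} if, for some moderate $L$, the first coordinates of the points of $Z_{e^{-L}}$ lie in $L$ discs of radius $e^{-H}$. Increasing $L$ preserves this property, so we take $L\ge H$.

To apply Lemma \ref{select} with $\delta=e^{-L}$, we \emph{truncate}: each exponential is replaced by its Taylor polynomial of degree $CL$. Since $|\ip{a_j}z|\le n$ on $\D^n$, a sum with coefficients at most $e^H$ changes by at most $\delta^2$. The same holds for its first derivatives in $z$, in $A$ and in the coefficients.

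\subsection{Three Confined Families}

\begin{lem}\label{regular}
Let $A$ be arbitrary, let $F$ be a system, and let $Q:\CC^k\times\CC^n\to\CC^n$ be polynomial of degree at most $2m$, with $k\le n$. Put $\Lambda=\lambda\cdot F(z)+\xi\cdot Q(u,z)$. Let $Z_\delta$ consist of the $z\in\D^n$ such that, for some $u\in\D^k$ and $|\lambda|,|\xi|\le1$,
$$|F|\le\delta,\qquad|Q|\le\delta,\qquad|\partial_{z_1}\Lambda|\ge e^{-H},$$
and all other first derivatives of $\Lambda$ in $(u,z)$ have absolute value at most $\delta$. Then the sets $Z_\delta$ are confined.
\end{lem}

\begin{proof}
Let $\delta=e^{-L}$. Truncate, and relax the bounds $\delta$ and $e^{-H}$ by a factor of two. The admissible $(u,z,\lambda,\xi)$ form a semialgebraic set in $C$ variables, defined in degree $CL$. Apply Lemma \ref{select} with parameter $\operatorname{Re}z_1$ and $\eta=e^{-H}$, so that $B\le L^Ce^H$.

At a nonexceptional parameter value, differentiate along the section. The derivatives of $u,z$ are $O(B)$, and those of $F,Q$ are $O(B\delta)$. The chain rule gives
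$$O(B\delta)=\lambda\cdot F'+\xi\cdot Q'=z_1'\,\partial_{z_1}\Lambda+O(B\delta).$$
Since $|z_1'|\ge1$, this is impossible for a large enough moderate $L$. So the values of $\operatorname{Re}z_1$ have measure at most $e^{-H}$. By the Milnor--Thom bound \cite[Chapter 7]{BPR}, they form at most $L^C$ intervals. The same holds for $\operatorname{Im}z_1$.
\end{proof}

The next proof uses an auxiliary function, as in transcendence theory.

\begin{lem}\label{kronecker}
For every $\nu$ there is $M=M(n,\nu)$ such that the following holds for most $A$. If $T$ is a set of $M$ indices and $R:\CC^\nu\to\CC^T$ is polynomial of degree at most $4m$, then the sets
$$Z_\delta=\{z\in\D^n:\dist((e_j(z))_{j\in T},R(\CC^\nu))<\delta\}$$
are confined.
\end{lem}

\begin{proof}
Let $\kappa=6(\nu+n)+5$ and $M=2n\kappa+2$. Let $P\ge H^{M+1}$ be a sufficiently large moderate integer. Say $T=\{1,\dots,M\}$. For $q\in\{1\}\times\{0,\dots,P-1\}^{M-1}$, let
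$$\alpha_q=\sum_jq_ja_j-k_q\in[0,1)^n,\qquad k_q\in\{0,\dots,MP\}^n,$$
be the fractional part of $\sum q_ja_j$. For uniform $A$, these points are uniform and pairwise independent. By Chebyshev's inequality, they miss a given cube of side $P^{-\kappa}$ with probability at most $P^{-n\kappa-1}$. So, outside an event of probability $m^M/P\le1/H$, they meet every cube of the grid of mesh $P^{-\kappa}$, for every $T$.

Suppose that $Z_\delta$ contains $N=P^{3(\nu+n)}$ points $z^p$ whose first coordinates are $e^{-H}$-separated. We have
$$e^{\ip{\alpha_q}z}=\prod_je_j(z)^{q_j}\prod_l(e^{-z_l})^{k_{q,l}}.$$
Substituting $R_j(\omega)$ for $e_j(z)$ turns this into a polynomial in $\omega$ and $e^{-z_1},\dots,e^{-z_n}$. These polynomials span a space of dimension at most $(4mMP+1)^{\nu+n}<N$. Hence any $N$ evaluations on this space are linearly dependent. It follows that there are $\beta_p$ with $\max|\beta_p|=1$ such that
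\begin{equation}\label{aux}
h(\alpha):=\sum_p\beta_pe^{\ip\alpha{z^p}}\quad\text{satisfies}\quad|h(\alpha_q)|\le Ne^{CP}\delta\ \text{ for all }q.
\end{equation}

Choose $p$ with $|\beta_p|=1$, and let $\tau$ be translation by $1/N$ in $\alpha_1$. The operator $\prod_{p'\ne p}(\tau-e^{z_1^{p'}/N})$ kills all terms of $h$ but the $p$th. Evaluating at the origin gives
$$\max_{[0,1]^n}|h|\ge\sigma:=\bigl(e^{-H}/8N\bigr)^N.$$
The Taylor polynomial of $h$ of degree $K=NP^2$ is within $\sigma/8$ of $h$ on the cube. Since $4nK^2\le P^\kappa$, Markov's inequality for derivatives shows that this polynomial attains at least half its maximum modulus at some $\alpha_q$. Thus $\max_q|h(\alpha_q)|\ge\sigma/4$. This contradicts \eqref{aux} when $\log(1/\delta)$ is a large enough moderate number. A maximal separated set now gives the required discs.
\end{proof}

Lemma \ref{kronecker} needs many monomials. For boundedly many we use Ax's argument with differential forms \cite{Ax}.

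\begin{lem}\label{small}
Fix $s$. For most $A$, the $\delta$-singular points of every system with at most $s$ nonzero columns are confined.
\end{lem}

\begin{proof}
There are moderately many choices of the columns and of the rank. Fix one, and discard the other exponents. For almost every $A$, the map $q\mapsto\sum q_ja_j$ sends any $n$ or fewer independent integer vectors to independent vectors. We first show that for such $A$, the $0$-singular points of any system have finitely many first coordinates.

Otherwise there is a holomorphic germ $(z(t),\lambda(t))$, with $z$ nonconstant and $\lambda\ne0$, along which $F$ and $\nabla(\lambda\cdot F)$ vanish. Let $\mathbb K$ be the field of meromorphic germs. Put $y_j=e_j(z(t))$ and consider the K\"ahler differentials
$$\omega_j=dy_j/y_j-d\ip{a_j}z\in\Omega_{\mathbb K/\CC}.$$
The vector $v_j=(\lambda\cdot c_j)y_j$ is nonzero and satisfies $\sum v_ja_j=0$. Since $\sum c_jy_j=0$, it also satisfies $\sum v_j\omega_j=0$.

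The Lie derivative along $d/dt$ kills each $\omega_j$. So the space of $\mathbb K$-linear relations among the $\omega_j$ is closed under differentiation, and its reduced echelon basis is constant. Write a constant relation as $\sum_i\gamma_iq^i$, with integer vectors $q^i$ and $\mathbb Q$-independent $\gamma_i\in\CC$. Then $\sum_i\gamma_i\,d(y^{q^i})/y^{q^i}$ is exact. This forces every $y^{q^i}$ to be constant \cite[Proposition 4]{Ro}. Thus $v$ lies in the $\mathbb K$-span of the lattice of integer vectors $q$ for which $\ip{\sum q_ja_j}{z(t)}$ is constant. As $z$ is nonconstant, this lattice has rank less than $n$. So $q\mapsto\sum q_ja_j$ is injective on its span, which contradicts $\sum v_ja_j=0$.

We now use standard properties of bounded subanalytic sets \cite{BM}. All constants depend only on $n$ and $s$. By uniform finiteness, there is a constant $N$ such that the set of first coordinates has fewer than $N$ elements whenever it is finite. On the compact set of tuples $(A,F,(z^p,\lambda^p)_{p\le N})$ with $z^p\in\D^n$ and $|\lambda^p|=1$, define
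$$\rho=\max_p\bigl(|F(z^p)|+|\nabla(\lambda^p\cdot F)(z^p)|\bigr),\qquad\sigma=\min_{p\ne p'}|z_1^p-z_1^{p'}|.$$
Let $\mathcal B$ be the closure of the set of $A$ that occur with $\rho=0<\sigma$, together with the boundary of the cube. It is a compact subanalytic set of positive codimension. So its $1/(CH)$-neighborhood has volume at most $1/H$. The function $\sigma\dist(A,\mathcal B)$ vanishes wherever $\rho$ does, and the \L ojasiewicz inequality gives $\sigma\dist(A,\mathcal B)\le C\rho^{1/C}$. Outside that neighborhood, $\rho\le e^{-C'H}$ therefore implies $\sigma<e^{-H}$.
\end{proof}

\subsection{Moving the Exponents}

Fix $s$ and let $M=M(n,4n+2+s)$. Call a system \emph{$H$-spread} if
$$\sum_{j\notin T}|\lambda\cdot c_j|^2\ge e^{-2H}|\lambda|^2\qquad\text{for all $\lambda$ and all $T$ with }|T|<M.$$
This property passes to subspaces of the row space. By the principal minor criterion, it is given by moderately many polynomial inequalities. In positive rank, it implies that at least $M$ columns have norm at least $e^{-H}/m$.

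An \emph{auxiliary map} is a map $\CC^k\times\CC^n\to\CC^n$, $k\le n$, of the form
$$Q(u,z)=Q_0(u,z)+\sum_{j\in J_0}g_je_j(z),\qquad|J_0|\le s,\quad|g_j|\le e^H,$$
where $Q_0$ is any polynomial map of degree at most $2m$. A point $z\in\D^n$ is \emph{$\delta$-singular for $(F,Q)$} if there are $u\in\D^k$, a unit vector $\lambda$ and $|\xi|\le1$ with
$$|F(z)|,\ \ |Q(u,z)|,\ \ |\nabla_{u,z}(\lambda\cdot F+\xi\cdot Q)|\ \le\ \delta.$$

\begin{lem}\label{spread}
For most $A$, the $\delta$-singular points of $(F,Q)$ are confined for every $H$-spread system $F$ and every auxiliary map $Q$.
\end{lem}

\begin{proof}
We use induction on the rank $r$. For $r=0$ there are no singular points. Let $L_1$ come from the statement for rank $r-1$, and $L_2$ from Lemma \ref{kronecker} with $\nu=4n+2+s$, both with parameter $4H$. Discard their two exceptional sets. Let $L_3\geq L_1$ come from Lemma \ref{regular} with parameter $L_1$. Fix a moderate integer
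$$N>mL_1+(n+1)m^n(L_1+L_3)+nL_2.$$
Let $\delta=e^{-L}$, where $L$ will be chosen last. It suffices to rule out $N$ points that are $\delta$-singular for one pair $(F,Q)$ and have $e^{-H}$-separated first coordinates.

\emph{Step 1: a differentiable family.} Given such a configuration, let $\rho_j$ be the least element of $\{\delta,2\delta,4\delta,\dots\}$ with $|c_j|\le\rho_j$. Put $b_j=c_j/\rho_j$ and $I=\{j:\rho_j>\delta\}$. Then
\begin{equation}\label{sizes}
|b_j|\le1\ \text{ for all }j,\qquad|b_j|\ge1/2\ \text{ for }j\in I.
\end{equation}
There are at most $H^C(2L+2)^m$ choices of $(k,J_0,\rho)$. For each choice, consider all tuples consisting of $A$, an $H$-spread system of rank $r$ satisfying \eqref{sizes}, an auxiliary map, and $N$ separated points with their witnesses $(u,\lambda,\xi)$. Require the points to be $2\delta$-singular after truncation. This is a semialgebraic set in moderately many variables, defined by moderately many inequalities of degree at most $CL$.

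Apply Lemma \ref{select} to each of these sets, with parameter $A$ and total exceptional volume $1/(2H)$. The resulting bound satisfies
\begin{equation}\label{B}
\log B\le H^C\log L.
\end{equation}
Suppose that a configuration exists at a nonexceptional $A$, and replace it by the one the section selects. Its $N$ points are $3\delta$-singular. Along the section, the derivatives of $b_j,u,z$ are $O(B)$, and the derivatives of the values $F(z)$ and $Q(u,z)$ are $O(B\delta)$. The coefficients of $Q_0$ are differentiable, and we need no bound on their derivatives.

\emph{Step 2: the relations.} Take one of the $N$ points and put $y_i=\rho_ie_i(z)$. Let $\partial$ be the derivative along the section with respect to $a_{jl}$, where $j\in I$. Then
\begin{align*}
\partial[F(z)]&=z_lb_jy_j+\sum_i(\partial b_i)y_i+DF\,\partial z,\\
\partial[Q(u,z)]&=U_{jl}\bigl(u,z,(e_i(z))_{i\in J_0}\bigr)+DQ\,\partial(u,z),
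\end{align*}
where $U_{jl}$ is a polynomial map of degree at most $2m$. Pair these equations with $\lambda$ and $\xi$, and add them. By singularity, the last terms combine to $O(B\delta)$. The terms with $i\notin I$ contribute $O(mB\delta)$. Collecting the equations for $j\in I$, we obtain for each $l$
\begin{equation}\label{pencil}
\bigl|\Theta_l(\lambda,z_l)\,y_I+U_l\,\xi\bigr|\le H^CB\delta.
\end{equation}
Here $U_l$ has rows $U_{jl}$, and
$$\Theta_l(\lambda,z_l)=z_l\operatorname{diag}(\lambda\cdot b_j)_{j\in I}+\Bigl(\lambda\cdot\frac{\partial b_i}{\partial a_{jl}}\Bigr)_{j,i\in I}.$$
The polynomial matrices $\Theta_l$ and $U_l$ are the same for all $N$ points. Put $d=|I|$ and $\Delta_l=\det\Theta_l$. This determinant is homogeneous of degree $d$ in $\lambda$. Its coefficient of $z_l^d$ is $\prod_{j\in I}\lambda\cdot b_j$. Set
$$\alpha=\frac{e^{-L_1}}{Cm},\qquad\theta=\frac{e^{-L_3}}{Cm},\qquad\beta=\Bigl(\frac{\alpha\theta^2}{n+1}\Bigr)^m,$$
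with $C$ large. These numbers do not depend on $L$. We divide the $N$ points into three cases. Each disc mentioned below has radius at most $e^{-4H}$, so it contains at most one of their first coordinates.

\emph{Case 1: $|\lambda\cdot b_j|<\alpha$ for some $j\in I$.} By \eqref{sizes}, we have $r\ge2$, and $\lambda$ is within $O(\alpha)$ of a unit vector annihilating $b_j$. The vectors annihilating $b_j$ define a spread subsystem of rank $r-1$. The point is $e^{-L_1}$-singular for this subsystem and $Q$. By induction, this case accounts for at most $mL_1$ points.

\emph{Case 2: Case 1 fails, and $|\Delta_l(\lambda,z_l)|<\beta$ for all $l$.} Divide $\lambda$ by a coordinate of largest modulus, and let $u'\in\D^{r-1}$ list the other coordinates. Then $\Delta_l$ becomes a polynomial $P_l(u',z_l)$ of degree at most $2m$. Put $\tau_h=\alpha^m\theta^{2(d-h)}$. At our point, $|P_l|<\tau_0$ and $|\partial_{z_l}^dP_l|\ge\tau_d$. So for some $h=h_l<d$,
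$$|\partial_{z_l}^hP_l|<\tau_h,\qquad|\partial_{z_l}^{h+1}P_l|\ge\tau_h/\theta^2.$$
Define $Q_l'=\theta\tau_h^{-1}\partial_{z_l}^hP_l$. At our point $|Q_l'|\le\theta$ and $|\partial_{z_l}Q_l'|\ge1/\theta$, and $Q_l'$ involves no other coordinate of $z$. At most $(n+1)m^n$ maps $Q'$ arise in this way.

Let $F'$ consist of the first $r-1$ rows of $F$. The differentials of $F'$, $Q'$ and $z_1$ are $r+n$ covectors in dimension $r-1+n$. So at $(u',z)$ there is a nontrivial relation
$$\lambda'\cdot dF'+\xi'\cdot dQ'=\mu\,dz_1.$$
The covectors $dQ_l'$ are independent, so we can normalize $\max(|\lambda'|,|\mu|)=1$. Comparing the coefficients of $dz_l$ gives $|\xi'|=O(m\theta)$, hence $|\xi'|\le1$. If $|\mu|<e^{-L_1}$, the point is $e^{-L_1}$-singular for $(F',Q')$, and induction applies. Otherwise Lemma \ref{regular} applies. This case accounts for at most $(n+1)m^n(L_1+L_3)$ points.

\emph{Case 3: $|\Delta_l(\lambda,z_l)|\ge\beta$ for some $l$.} Solving \eqref{pencil} gives
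$$\bigl|y_I+\Delta_l^{-1}\operatorname{adj}(\Theta_l)U_l\xi\bigr|\le(HB)^{Cm}\delta/\beta.$$
Treat $\Delta_l^{-1}$, $u$, $z$, $\lambda$, $\xi$ and $(e_i)_{i\in J_0}$ as independent variables. Then $\Delta_l^{-1}\operatorname{adj}(\Theta_l)U_l\xi$ is a polynomial map of degree at most $4m$ in at most $4n+2+s$ variables. Since $F$ is spread, there is a set $T\subseteq I$ of $M$ indices with $\rho_j\ge e^{-H}/m$. Keep these coordinates and divide by $\rho_j$. We find that $(e_j(z))_{j\in T}$ is within $me^H(HB)^{Cm}\delta/\beta$ of the image of a polynomial map that depends only on $l$. By \eqref{B}, this distance is less than $e^{-L_2}$ for a large enough moderate $L$. By Lemma \ref{kronecker}, this case accounts for at most $nL_2$ points.

The three cases contain fewer than $N$ points in total, a contradiction.
\end{proof}

\begin{prop}\label{all}
For most $A$, the $\delta$-singular points of every system are confined.
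\end{prop}

\begin{proof}
Let $s_0=0$ and $s_{i+1}=s_i+M(n,4n+2+s_i)$. We choose moderate numbers $H_{n+2}\le\dots\le H_0$ in this order. Put $H_{n+2}=L+Cm$, where $L$ comes from Lemma \ref{small} with $s=s_{n+1}$. Then put $H_i=H_{i+1}+L+Cm$, where $L$ now comes from Lemma \ref{spread} with $s=s_i$ and parameter $H_{i+1}$.

Given $F$, take the largest $i$ with the following property: the row space contains $i$ orthonormal vectors whose parts outside a common set $J_0$ of at most $s_i$ columns have norm at most $e^{-H_i}$. After a unitary change of rows, write $F=(F_0,F_1)$, where $F_0$ consists of these vectors. By maximality, $F_1$ is $H_{i+1}$-spread for $s=s_i$. Let $\widetilde F_0$ be $F_0$ with the columns outside $J_0$ deleted.

Consider an $e^{-H_0}$-singular point, with witness $\lambda=(\lambda_0,\lambda_1)$. Suppose first that $|\lambda_1|<e^{-H_{i+1}}$. Then the point is $O(me^{-H_{i+1}})$-singular for the orthonormalization of $\widetilde F_0$, and Lemma \ref{small} applies. Otherwise put $Q=e^{H_{i+1}}\widetilde F_0$, padded with zero components. The multipliers $\lambda_1/|\lambda_1|$ and $\xi=e^{-H_{i+1}}\lambda_0/|\lambda_1|$ show that the point is $O(me^{H_{i+1}-H_i})$-singular for $(F_1,Q)$. Now Lemma \ref{spread} applies.
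\end{proof}

\subsection{From Singular Points to Test Sets}

We apply Proposition \ref{all} to every coordinate projection of $A$, with each coordinate in the role of the first. Let $J\subseteq\{1,\dots,n\}$ and $k\in J$. Let $F$ be a system of rank at most $|J|$ in the variables indexed by $J$. Call $z\in\D^J$ \emph{$\delta$-critical} if $|F(z)|\le\delta$ and, for some unit vector $\lambda$, we have $|\partial_l(\lambda\cdot F)(z)|\le\delta$ for all $l\in J\setminus\{k\}$.

\begin{lem}\label{short}
There is a moderate $L$ such that, for most $A$, each coordinate varies by less than $1/2$ on every connected set of $e^{-L}$-critical points.
\end{lem}

\begin{proof}
Let $L_0$ come from Proposition \ref{all}. After enlarging $H$, we have $2L_0e^{-H}<1/2$. Let $H_1\geq H$ be moderate, and let $L_1$ come from Proposition \ref{all} with parameter $H_1$. For large $L$, a critical point with $|\partial_k(\lambda\cdot F)|\le e^{-L_1-1}$ is $e^{-L_1}$-singular. The other critical points are covered by Lemma \ref{regular}, with $Q=0$ and parameter $L_1+1$. So $z_k$ lies in $H_1^C$ discs of radius $e^{-H_1}$. On a connected set, it varies by at most $2H_1^Ce^{-H_1}$.

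Replace $z_k$ by one of its values on this set, and absorb that value into the coefficients. Restoring orthonormality costs a constant factor. If $H_1$ and then $L$ are large enough, the points become $e^{-L_0}$-singular for one system in the variables $J\setminus\{k\}$. Each of these variables therefore varies by at most $2L_0e^{-H}$.
\end{proof}

\begin{prop}\label{hitting}
For most $A$ the following holds. Given a closed box in $\R^n$ and $g_1,\dots,g_N\in E_A$, there is a set of at most $H^CN^n$ points that meets every connected component of every set
$$\{x\text{ in the box}:g_i(x)\ge0\text{ for }i\in I\},\qquad I\subseteq\{1,\dots,N\}.$$
\end{prop}

\begin{proof}
Given a component, choose a face of least dimension that it meets. Vertices contribute $2^n$ points, so suppose that the face has a nonempty set $J$ of free coordinates. Let $k=\min J$, and let $x$ minimize $x_k$ on the part of the component in this face. Then $x$ lies in the relative interior of the face.

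Consider the span of the $g_i$, $i\in I$, that vanish at $x$. The map $g\mapsto(\partial_lg(x))_{l\in J\setminus\{k\}}$ is not injective on this span. Otherwise the implicit function theorem would let us decrease $x_k$ while these functions stay zero. So some $r\le|J|$ independent functions $g_i$ span a space $W$ such that
\begin{equation}\label{lagrange}
\begin{gathered}
g(x)=0\ \text{ for all }g\in W,\\
(\partial_lg(x))_{l\in J\setminus\{k\}}=0\ \text{ for some }0\ne g\in W.
\end{gathered}
\end{equation}
There are at most $3^n(N+1)^n$ choices of the face and of $W$. It remains to show that each choice gives moderately many solutions of \eqref{lagrange}.

Absorb the fixed coordinates into the coefficients, and let $(c_j)$ be the coefficient matrix of a basis of $W$. For a solution $x$, choose columns $j_1,\dots,j_r$ of $(c_je_j(x))$ with the largest absolute determinant. These indices determine a basis
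$$f_i=e_{j_i}+\sum_{j\notin\{j_1,\dots,j_r\}}\gamma_{ij}e_j\qquad(1\le i\le r)$$
of $W$. By Cramer's rule, the ratios $|\gamma_{ij}|e_j(x)/e_{j_i}(x)$ are at most one. Let $\delta=e^{-L'}$, with $L'$ a large moderate number. Sort the solutions by $j_1,\dots,j_r$ and by which ratios exceed $\delta^2$. The latter conditions are given by at most $nm$ hyperplanes, so there are moderately many classes.

Fix a class, and define on $\CC^J$
$$G=\Bigl(\bigl(f_i/e_{j_i}\bigr)_i,\ \bigl(\partial_lf_i/e_{j_i}\bigr)_{i,\,l\in J\setminus\{k\}}\Bigr).$$
Let $\Sigma$ be the product of $\{0\}\subset\CC^r$ with the variety of $r\times(|J|-1)$ matrices of rank less than $r$. It is irreducible of codimension $|J|$, and \eqref{lagrange} says that $G(x)\in\Sigma$.

For $x$ in the class, the functions $z\mapsto f_i(x+z)/e_{j_i}(x)$ have coefficients at most one, and their coefficient matrix contains an identity block. Orthonormalizing them costs a moderate factor. So if $z\in\D^J$ and $\dist(G(x+z),\Sigma)<\delta$, then $z$ is $e^{-L}$-critical for the resulting system, with $L$ as in Lemma \ref{short}. By that lemma, the component of the open set $\{\dist(G,\Sigma)<\delta\}$ containing $x$ lies in $x+\frac12\D^J$.

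On the closures of these components, $G$ is within $\delta/4$ of one polynomial map of degree $CL'$. To construct it, drop the terms with ratio at most $\delta^2$. Each remaining ratio is the exponential of an affine function bounded by $2L'+n$, and we replace it by a Taylor polynomial. Lemma \ref{rouche}, applied to any finite union of these components, now bounds the size of the class by $(CL')^n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{most}]
Take $H=m/\eta$, and let $A$ have distinct exponents and satisfy Proposition \ref{hitting}. As in Lemma \ref{tensor}, choose a finite $X_0\subseteq X$ whose evaluation functionals $f\mapsto f(x)/w(x)$ are $\eps$-dense among those of $X$. Choose nodes in $X_0$ that maximize the interpolation determinant for the functions $f/w$. Complete the Lagrange functions by elements of $E_A$ vanishing on $X_0$. This gives a basis $f_1,\dots,f_m$ of $E_A$ with $|f_j|\le w$ on $X_0$. Every $f\in E_A$ agrees on $X_0$ with a combination of the $f_j$ whose coefficients are at most $\norm f$ in absolute value.

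Let $q=\lceil m/\eps\rceil$. Apply Proposition \ref{hitting} to a box containing $X_0$ and to the functions $\pm(f_j-\frac kqf_i)$, for all $i,j$ and all integers $|k|\le q$. We obtain a set $Z$ of at most $H^C\eps^{-n}$ points.

For $x\in X_0$, choose $g\in\{\pm f_1,\dots,\pm f_m\}$ with $g(x)=\max_j|f_j(x)|$. This value is positive, since the elements of $E_A$ have no common zero. For suitable integers $-q\le k_j<q$, the point $x$ satisfies
$$g\ge0,\qquad\frac{k_j}q\,g\le f_j\le\frac{k_j+1}q\,g\quad(1\le j\le m).$$
Hence some $x^*\in Z$ satisfies the same inequalities. We have $g(x^*)>0$, since otherwise all $f_j$ would vanish at $x^*$. Give $x$ the label
$$\bigl(g,\ x^*,\ \lfloor q\,g(x)/w(x)\rfloor\bigr).$$
At two points with the same label, the values of $f_j/g$ differ by at most $2/q$, and those of $g/w$ by at most $1/q$. So the values of $f_j/w$ differ by at most $3/q$, and those of any $f/w$ by at most $3\eps\norm f$. One point for each label therefore forms a $4\eps$-test set. There are at most $2m(q+1)|Z|\le H^C\eps^{-n-1}$ labels.
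\end{proof}

\begin{rem}\label{integer}
Fix $n,m,\eta,\eps$. The last proof uses only that a set of the stated size meets every nonempty set in Proposition \ref{hitting}, for one value of $N$. This property of $A$ is invariant under dilation, and it is first order definable in the real exponential field. By Wilkie's theorem \cite{Wi}, the boundary of the set it defines has measure zero. So the bound of Theorem \ref{most} holds for a proportion at least $1-\eta-o(1)$ of the supports in $\{0,\dots,D\}^n$, as $D\to\infty$.
\end{rem}

\end{document}
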